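# Finite Termination with Shared Sample Weights: A Depth–Iteration Trade-off for Inverse-Free Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast natural gradient descent (FNGD) replaces the inverse Fisher matrix by one fixed coefficient for each sample in each layer. This work asks how fast such an update can be when the coefficients are chosen optimally. If all layers use the same coefficients, the update is diagonal preconditioning and a condition number limits its rate. We show that two differently weighted layers already remove this limit. For a generic linearized network with $M$ samples and $L\ge2$ layers, suitable real coefficients fit every label vector exactly within $\lceil M/(L-1)\rceil$ steps. No coefficients do so in fewer than $\lceil M/L\rceil$ steps, and this lower bound is attained on an open set of instances. Furthermore, any $P$-parameter semialgebraic family of sample-space preconditioners needs at least $M^2/(2P+M)$ steps, even with Krylov acceleration. For deep networks, shared coefficients therefore use their storage optimally up to a factor of about two.

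## I. Introduction

Gradient descent is slow when the Gram matrix of the per-sample gradients is ill-conditioned. Natural gradient descent (NGD) corrects this by a matrix inversion, and can fit a linearized network in one step [1].

Ou, Zhu, Huang and Liu [2] write the NGD direction in each layer as a weighted sum of per-sample gradients. Their method, FNGD, computes the weights during the first epoch and then keeps them. With $M$ samples and $L$ layers, only $LM$ numbers describe the curvature. This raises a question: *how much of an inverse can these numbers hold?*

Fixed sample weights resemble diagonal preconditioning, which suggests that they hold very little. However, FNGD gives each layer its own weights, so its update need not be the gradient of any loss. We show that this freedom can make the residual iteration nilpotent, and that the number of steps is essentially $M/L$. Table I gives a comparison.

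**Table I.** Steps needed to fit all label vectors on a generic linearized network.

| Frozen preconditioner | Stored numbers | Steps |
|---|---|---|
| Inverse Gram matrix | $M(M+1)/2$ | $1$ |
| One weight vector for all layers | $M$ | no finite number |
| **One weight vector per layer** | $LM$ | **from $\lceil M/L\rceil$ to $\lceil M/(L-1)\rceil$** |
| **Any semialgebraic sample-space family** | $P$ | **at least $M^2/(2P+M)$** |

Our contributions are the following:

- We construct real, label-independent coefficients that terminate within $\lceil M/(L-1)\rceil$ epochs, with a full batch or with fixed mini-batches.
- We prove the full-batch lower bound $\lceil M/L\rceil$ and show that it cannot be raised for any $M$ and $L$.
- We show that no other semialgebraic family of sample-space preconditioners of the same size is more than a constant factor faster.
- We verify the genericity hypothesis for fully connected networks and derive a local nonlinear convergence rate.

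## II. Related Work

The sample-space form of NGD was used in [3]. Convergence of NGD and its block approximations is analyzed in [1], [4], where matrices, rather than weight vectors, precondition the gradient. Choosing a single weight vector is the problem of optimal diagonal preconditioning [5], [6], whose rates depend on the best rescaled condition number. The query lower bounds in [7] concern solvers that begin with no stored information about the matrix.

The closest results come from eigenvalue assignment. Friedland [8] showed that a *complex* diagonal factor can give any spectrum to a matrix with nonzero principal minors. Wang [9] obtained real pole assignment by decentralized static feedback for generic systems, under conditions that include having more gains than states. Our iteration is a decentralized feedback system, but its identity state matrix and symmetric Gram matrices make it nongeneric in that class. Moreover, placing all poles at zero only guarantees termination in $M$ steps. Reaching about $M/L$ requires control of the Jordan structure.

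Our construction borrows the idea of perturbing a degenerate, infinite-gain feedback [10], [11], and uses the classical deadbeat gain associated with Luenberger's canonical form [12]. The lower bounds use Spaltenstein's dimension count [13].

## III. Preliminaries

### A. Notation

Throughout, $M\ge2$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $*$ is the Hadamard product. The space of real symmetric $M\times M$ matrices is $\mathbb S$.

A property holds for *generic* $G=(G_1,\dots,G_L)\in\mathbb S^L$ if it holds outside the zero set of a nonzero polynomial. It then holds for almost every positive definite tuple.

### B. Coefficient-Sharing

As in the convergence analysis of [2], we take a scalar output and squared loss. Let $r\in\mathbb R^M$ be the residual. Let the columns of $J_l$ be the gradients of the $M$ outputs with respect to the parameters $w_l$ of layer $l$, and put $G_l=J_l^{\mathsf T}J_l$. The per-sample loss gradients form $U_l=J_l\operatorname{diag}(r)$.

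With shared coefficients $c_l\in\mathbb R^M$, which absorb the learning rate, the update is
$$w_l\leftarrow w_l-U_lc_l=w_l-J_lD_lr,\qquad D_l=\operatorname{diag}(c_l).\tag{1}$$
For a linearized network this gives
$$r\leftarrow Tr,\qquad T=I-A,\qquad A=\sum_{l=1}^L G_lD_l.\tag{2}$$
The *termination time* $\tau(G)$ is the least $k$ for which some real coefficients give $T^k=0$. The same coefficients must thus fit every label vector in $k$ steps.

Let $d_i\in\mathbb R^L$ collect the coefficients of sample $i$ across the layers. Then
$$Ae_i=V_id_i,\qquad V_i=[G_1e_i,\dots,G_Le_i].\tag{3}$$

Suppose that all layers use the same $D$ and that $\bar G=\sum_lG_l$ is positive definite. Then $T$ is similar to the symmetric matrix $I-\bar G^{1/2}D\bar G^{1/2}$, so it cannot be nilpotent unless $\bar G$ is diagonal. Its spectral radius is at least $(\kappa_*-1)/(\kappa_*+1)$, where $\kappa_*$ is the best condition number of $\bar G$ under diagonal scaling.

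### C. Fixed Mini-Batches

Suppose that the samples are split into consecutive batches, visited in a fixed order. Let $A_<$ keep only the entries $A_{ij}$ for which $j$ lies in an earlier batch than $i$. If $\tilde r_i$ is the residual of sample $i$ when it is used, then $(I+A_<)\tilde r=r$. One epoch therefore multiplies the residual by
$$T=I-A(I+A_<)^{-1}.\tag{4}$$
With a single batch, this is (2).

## IV. Proposed Method

Assume that $2\le L\le M$ and that the first batch has at least $L-1$ samples. Put
$$m=L-1,\qquad n=M-m,\qquad k=\lceil M/m\rceil\ge2.$$
Of the $L$ coefficients of each sample, we use $m$ to prescribe the first $m$ rows of $A$. The remaining coefficient couples those rows to all other samples.

### A. Deadbeat Gain

Call $R=[R_1,R_2]$, with $R_1\in\mathbb R^{n\times m}$ and $R_2\in\mathbb R^{n\times n}$, *admissible* if the first $n$ columns of $[R_1,R_2R_1,R_2^2R_1,\dots]$ are independent. This is an open condition. It is preserved by nonzero scaling and by adding $[0,I]$, because both operations transform those columns triangularly.

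For admissible $R$, set $Z=\binom{0}{R}$ and $E=\binom{I_m}{0}$. The first $M$ columns of $[E,ZE,Z^2E,\dots]$ form a basis
$$\{Z^se_i:\ i\le m,\ 0\le s<k_i\},\qquad k\ge k_1\ge\dots\ge k_m\ge k-1.$$
Let $q_i^{\mathsf T}$ be the dual basis functional of $Z^{k_i-1}e_i$. Then $q_i^{\mathsf T}Z^sE=0$ for $s\le k_i-2$, and the matrix $\Gamma$ with rows $q_i^{\mathsf T}Z^{k_i-1}E$ is unit upper triangular. Define
$$\Phi(R)=-\Gamma^{-1}\big[q_i^{\mathsf T}Z^{k_i}\big]_{i=1}^m,$$
where the bracket stacks the indicated rows. This is a smooth function of admissible $R$.

The matrix $\hat Z=Z+E\Phi(R)$ satisfies $q_i^{\mathsf T}\hat Z^s=q_i^{\mathsf T}Z^s$ for $s<k_i$, and $q_i^{\mathsf T}\hat Z^{k_i}=0$. The $M$ rows $q_i^{\mathsf T}Z^{k_i-1-a}$, $0\le a<k_i$, are independent. Indeed, pairing them with the basis vectors $Z^be_j$ gives a unit triangular matrix when $(a,i)$ and $(b,j)$ are ordered lexicographically. Each of these rows annihilates $\hat Z^k$, so
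$$\begin{pmatrix}\Phi(R)\\ R\end{pmatrix}^k=0.\tag{5}$$

### B. Realization by Sample Weights

Let $V_i'$ be the first $m$ rows of $V_i$ and $V_i''$ the remaining rows. Let $\theta_i\in\mathbb R^L$ be the vector of signed maximal minors of $V_i'$, so that $V_i'\theta_i=0$. Put
$$R_0=[V_1''\theta_1,\dots,V_M''\theta_M].$$

**Assumption 1.** Every $V_i'$ has rank $m$, and $R_0$ is admissible.

Choose right inverses $V_i^+$ of $V_i'$. For $F=[f_1,\dots,f_M]\in\mathbb R^{m\times M}$ and nonzero scalars $\gamma,\varepsilon$, take
$$d_i=\begin{cases}\gamma\varepsilon^{-1}\theta_i+V_i^+f_i,&i\le m,\\ \gamma\theta_i+\varepsilon V_i^+f_i,&i>m.\end{cases}\tag{6}$$
With $S=\operatorname{diag}(\varepsilon I_m,I_n)$, equation (3) gives
$$S^{-1}AS=\begin{pmatrix}F\\Y\end{pmatrix},\qquad Y=\gamma R_0+\varepsilon\,[V_1''V_1^+f_1,\dots,V_M''V_M^+f_M].$$
Diagonal conjugation commutes with $A\mapsto A_<$, and the first $m$ rows of $A_<$ vanish. Hence, with $N(Y)=I+\binom0Y_<$,
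$$S^{-1}TS=\begin{pmatrix}[I,0]-FN(Y)^{-1}\\ R(Y)\end{pmatrix},\qquad R(Y)=[0,I]-YN(Y)^{-1}.$$

Since $R_0N(\gamma R_0)^{-1}\to R_0$ as $\gamma\to0$, we can fix $\gamma\neq0$ with $R(\gamma R_0)$ admissible. By (5), we obtain $T^k=0$ once
$$F=\big([I,0]-\Phi(R(Y))\big)N(Y).\tag{7}$$
At $\varepsilon=0$, the right side does not depend on $F$. The implicit function theorem therefore gives a real solution for every sufficiently small $\varepsilon$.

**Algorithm 1: Terminating coefficients**

1. Compute $\theta_i$, $V_i^+$ and $R_0$ from the Gram matrices.
2. Choose $\gamma\ne0$ with $R(\gamma R_0)$ admissible.
3. Solve (7) for a small $\varepsilon\ne0$.
4. Form the coefficients (6) and use them in every epoch.

## V. Convergence

**Theorem 1.** *Let $L\ge2$. For generic $G\in\mathbb S^L$,*
$$\Big\lceil\frac ML\Big\rceil\le\tau(G)\le\Big\lceil\frac M{L-1}\Big\rceil.$$
*Equality holds on the left on a nonempty open set of positive definite tuples.*

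The number of layers needed for termination in $k$ steps is thus $\lceil M/k\rceil$ or one more, whatever the condition numbers. The upper bound also holds with mini-batches.

**Theorem 2.** *Let $2\le L\le M$. Assumption 1 holds for generic $G$. Under this assumption, every fixed batch schedule whose first batch has at least $L-1$ samples admits real coefficients that remove every initial residual within $\lceil M/(L-1)\rceil$ epochs.*

We next replace the diagonal matrices in (1) by arbitrary real $M\times M$ matrices $C_l$ from a prescribed family. Examples include sparse, banded, low-rank and Kronecker-structured matrices, and their regularized inverses.

**Theorem 3.** *Let $L\ge1$, and let $\Theta$ be a semialgebraic set of tuples $(C_1,\dots,C_L)$ of dimension at most $P$. The following holds for generic $G$. Suppose that $C\in\Theta$, $A=\sum_lG_lC_l$, and each $r\in\mathbb R^M$ satisfies $\pi(A)r=0$ for some polynomial $\pi$ with $\pi(0)=1$ and degree at most $k$. Then*
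$$k\ge\frac{M^2}{2P+M}.$$

Here $C$ may depend arbitrarily on $G$, and $\pi$ may depend on $r$. The theorem therefore covers step-size schedules, momentum and GMRES. At the storage $P=LM$ of FNGD it gives $k\ge M/(2L+1)$. Up to rounding, no such method improves on Algorithm 1 by more than the factor $(2L+1)/(L-1)$.

**Theorem 4.** *Consider a fully connected network with $L\ge2$ layers, no biases, and a nonconstant real analytic activation. Let the input dimension and all hidden widths be at least $M+1$. For almost all inputs and initial parameters $w^0$, the Gram matrices at $w^0$ satisfy both bounds of Theorem 1.*

*Moreover, with $k=\tau(G)$, there are coefficients and constants $C,\delta>0$, independent of the labels, for which the nonlinear full-batch iteration (1) satisfies*
$$\|r_{jk}\|\le(C\|r_0\|)^j\,\|r_0\|\qquad(j\ge0)$$
*whenever $\|r_0\|\le\delta$.*

The proofs are in the Appendix.

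## VI. Examples

### A. Depth

For $M=128$, the two bounds of Theorem 1 coincide at $L=18$, $34$ and $50$. The generic termination times are exactly $8$, $4$ and $3$. In general, the bounds differ by at most one whenever $M\le L^2$.

### B. Negative Coefficients

Suppose that all entries of all $G_l$ are positive. If the coefficients are nonnegative and $A$ is invertible, then $A$ is entrywise positive. Its Perron eigenvalue is simple, so $I-A$ is not nilpotent. Full-batch termination then requires some layer to *ascend* the loss of some sample.

### C. The Coefficients of FNGD

The rule of [2] gives $c_l$ as a positive multiple of $(\mu I+U_l^{\mathsf T}U_l)^{-1}\mathbf 1$, where $\mu/M$ is the damping. Consider a linear model with
$$G_l=\begin{pmatrix}1&2\\2&5\end{pmatrix}\ \text{for all } l,\qquad r_0=\mathbf 1,\qquad \mu=\lambda_{\min}(G_l)=3-2\sqrt2.$$
Then $c_l\propto(3+\mu,\mu-1)^{\mathsf T}$, so $\det A<0$ and $T$ has an eigenvalue above $1$. Since $Ar_0\propto(1+3\mu,1+7\mu)^{\mathsf T}$, the vector $r_0$ is not an eigenvector. The iteration thus diverges for every positive learning rate.

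This model meets the assumptions of [2, Theorem 1]. The proof of that theorem treats a different update from (1), in which the full matrix $(\mu I+G_l)^{-1}$ multiplies the residual.

### D. Shuffling

Our coefficients stay attached to samples. Suppose instead that they are attached to batch positions, and that each ordered batch is drawn independently and uniformly. Then each $\mathbb E D_l$ is a multiple of $I$. The mean residual of the linearized network follows ordinary gradient descent with layerwise learning rates.

## VII. Conclusion

One fixed weight per sample and layer can reproduce the effect of an inverse Gram matrix on the residual in about $M/L$ steps, and no semialgebraic sample-space family of equal size does much better.

These are results about what the update can achieve in exact arithmetic. The coefficients may be large and sensitive to rounding, and the residual may grow before it vanishes. We do not claim that computing them is cheaper than an inversion. We also leave open whether $\tau$ exceeds $\lceil M/L\rceil$ on some open set. Appendix C shows that complex coefficients generically attain $\lceil M/L\rceil$, so the remaining question concerns real solvability, as in [14].

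## References

[1] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

[2] X. Ou, C. Zhu, X. Huang, Y. Liu. Inverse-free fast natural gradient descent method for deep learning. arXiv:2403.03473.

[3] Y. Ren, D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353.

[4] R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.

[5] Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

[6] A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.

[7] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

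[8] S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.* 17, 1977.

[9] X. Wang. Decentralized pole assignment and product Grassmannians. *SIAM J. Control Optim.* 32, 1994.

[10] X. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Trans. Automat. Control* 41, 1996.

[11] J. Leventides, N. Karcanias. Global asymptotic linearisation of the pole placement map. *Automatica* 31, 1995.

[12] D. Luenberger. Canonical forms for linear multivariable systems. *IEEE Trans. Automat. Control* 12, 1967.

[13] N. Spaltenstein. The fixed point set of a unipotent transformation on the flag manifold. *Indag. Math.* 38, 1976.

[14] A. Eremenko, A. Gabrielov. Pole placement by static output feedback for generic linear systems. *SIAM J. Control Optim.* 41, 2002.

[15] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

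## Appendix A. Proof of Theorem 2 and the Upper Bound

By Section IV, Theorem 2 only requires the genericity of Assumption 1. This assumption is the nonvanishing of polynomials in $G$, so one symmetric example suffices.

Take $b_1,\dots,b_m\in\mathbb R^n$ with nonzero entries, and put $g_l=\binom{\mathbf 1}{b_l}$. With $K$ diagonal, set
$$G_l=e_lg_l^{\mathsf T}+g_le_l^{\mathsf T}\quad(l\le m),\qquad G_L=\operatorname{diag}(I_m,K).$$

For $i\le m$, deleting column $i$ of $V_i'$ leaves a permutation matrix. The only nonzero column of $V_i''$ is column $i$, which equals $b_i$. Thus $V_i'$ has rank $m$ and $V_i''\theta_i=\pm b_i$.

For $i>m$, we have $V_i'=[\operatorname{diag}((g_1)_i,\dots,(g_m)_i),\,0]$. This has rank $m$, and $\theta_i$ is a nonzero multiple of $e_L$ that does not depend on $K$.

Consequently $R_0=[\pm b_1,\dots,\pm b_m,H]$, where the choice of $K$ makes $H$ any diagonal matrix. Take $H=\operatorname{diag}(1,\dots,n)$. The admissibility test involves $H^sb_l$ for $0\le s<\nu_l$, with fixed integers $\nu_l$ summing to $n$. Choosing $b_l=H^{\nu_1+\dots+\nu_{l-1}}\mathbf 1$ makes these the columns of an invertible Vandermonde matrix. This proves Theorem 2, and hence the upper bound for $L\le M$.

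If $L\ge M$, every $V_i$ generically has rank $M$. An example is $G_l=g_lg_l^{\mathsf T}$ with spanning vectors $g_l$ having nonzero entries. By (3) we can then solve $A=I$, so $\tau=1$. ∎

## Appendix B. Proof of the Lower Bound

We use a standard consequence of semialgebraic dimension theory [15].

**Counting principle.** Let $\mathcal I\subset\mathbb S^L\times\Theta$ be semialgebraic, with $\dim\Theta\le P$. If each slice over a point of $\Theta$ is empty or has codimension greater than $P$ in $\mathbb S^L$, then a generic $G$ lies in no slice.

Indeed, $\dim\mathcal I<\dim\mathbb S^L$, so the projection of $\mathcal I$ lies in a hypersurface.

For a matrix with $N^k=0$, put $\mu_t=\operatorname{rank}N^{t-1}-\operatorname{rank}N^t$ for $1\le t\le k$. If $N$ has size $M$, these numbers sum to $M$, and its centralizer has dimension $\sum_t\mu_t^2\ge M^2/k$. This suggests comparing $M^2/k$ equations with $LM$ unknowns. However, symmetry of the $G_l$ makes the map $G\mapsto A$ nonsurjective when two $d_i$ are parallel. Two lemmas handle these cases.

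**Lemma 1.** *Let $\mathcal W$ be a linear space of real $M\times M$ matrices.*

*(a) If $\mathcal W$ projects onto the entries with $i\le j$, then $\{A\in\mathcal W:(I-A)^k=0\}$ has codimension at least $(M^2/k+M)/2$ in $\mathcal W$.*

*(b) If $\mathcal W$ projects onto the entries with $i<j$, then its matrices with minimal polynomial of degree at most $k$ have codimension at least $(M^2/k-M)/2$.*

*Proof.* We complexify, since the real points of a variety have dimension at most its complex dimension.

Let $\mathcal N$ be the cone of strictly upper triangular matrices with $N^k=0$. Following [13], build such a matrix one column at a time. On passing from $N$ to $\begin{pmatrix}N&v\\0&0\end{pmatrix}$, exactly one $\mu_t$ increases by one, namely the one with the least $t$ such that $N^{t-1}v\in\operatorname{im}N^t$. This membership imposes $\mu_t(N)$ independent linear conditions on $v$. Hence the codimension of $\mathcal N$ among strictly upper triangular matrices is at least
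$$\min_{\mu_1+\dots+\mu_k=M}\sum_t\binom{\mu_t}2\ge\frac{M^2/k-M}2.$$

Let $\mathcal T$ be the upper triangular matrices in case (a), and the strictly upper triangular ones in case (b). The codimension $s$ of $\mathcal N$ in $\mathcal T$ is at least the claimed bound. A general $s$-dimensional subspace $\mathcal V_0\subset\mathcal T$ meets the cone $\mathcal N$ only at $0$.

Let $\mathcal K$ be $\{A:A^k=0\}$ in case (a), and $\{A:I,A,\dots,A^k\text{ are dependent}\}$ in case (b). It is a closed, conjugation-invariant cone with $\mathcal K\cap\mathcal T=\mathcal N$.

For each matrix unit $E_{ij}\in\mathcal T$, choose $W_{ij}\in\mathcal W$ projecting to it. With $S_\varepsilon=\operatorname{diag}(\varepsilon,\dots,\varepsilon^M)$,
$$\varepsilon^{j-i}S_\varepsilon W_{ij}S_\varepsilon^{-1}\to E_{ij}\qquad(\varepsilon\to0),$$
because each position $(a,b)$ outside the pattern of $\mathcal T$ has $a-b>i-j$. Conjugates of $\mathcal W$ therefore contain $s$-dimensional subspaces converging to $\mathcal V_0$. The unit sphere of $\mathcal V_0$ has positive distance from $\mathcal K$. It follows that $\mathcal W$ contains an $s$-dimensional subspace $\mathcal V$ with $\mathcal V\cap\mathcal K=\{0\}$.

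The set in the lemma meets each translate of $\mathcal V$ in finitely many points. Otherwise the intersection would be a complex affine variety of positive dimension, hence unbounded, and a limiting direction would be a nonzero point of $\mathcal V\cap\mathcal K$. Projection to $\mathcal W/\mathcal V$ thus has finite fibers on this set, so its codimension is at least $s$. ∎

**Lemma 2.** *The following holds for generic $G$. Let $\mathcal C,\mathcal Q$ be disjoint index sets with $|\mathcal Q|=|\mathcal C|-1\ge1$. For all nonzero $d_j$, $j\in\mathcal Q$, the number $q=|\mathcal C|-\operatorname{rank}A_{\mathcal C\mathcal Q}$ satisfies*
$$q(q-1)\le(L-1)(|\mathcal C|-1).$$

*Proof.* For fixed nonzero $d_j$, the linear map $G\mapsto A_{\mathcal C\mathcal Q}$ is onto, since the index sets are disjoint. Matrices of this size and rank $|\mathcal C|-q$ have codimension $q(q-1)$. The rank depends only on the directions of the $d_j$, which have $(L-1)|\mathcal Q|$ parameters. Apply the counting principle to the finitely many choices of $\mathcal C,\mathcal Q,q$. ∎

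Now fix $k<M/L$, so that $M^2/k>LM$. If $T^k=0$, then $A$ is invertible and every $d_i$ is nonzero. Partition the samples into classes of parallel $d_i$. For a fixed partition with $p$ classes, the coefficients form a semialgebraic set of dimension
$$P=M+(L-1)p.$$
Fix such coefficients, and let $\mathcal W$ be the image of $G\mapsto A$. By the counting principle, it suffices to show that the tuples satisfying both $T^k=0$ and the conclusion of Lemma 2 have codimension greater than $P$.

**Case 1: $p\le M/2$.** We have $A_{ij}=\sum_l(G_l)_{ij}(d_j)_l$, so the entries with $i\le j$ can be prescribed independently. Lemma 1(a) gives codimension at least
$$\frac{M^2/k+M}2>\frac{(L+1)M}2\ge P.$$

**Case 2: $p>M/2$.** Treat each of the finitely many Jordan types separately. The matrices of one type form a manifold with tangent space $\{BT-TB\}$ at $T$. Under the pairing $\operatorname{tr}(AX)$, the annihilator of this tangent space is the centralizer $\mathcal Z$ of $T$. Local equations of the manifold, pulled back by $G\mapsto T$, thus have Jacobian rank
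$$\dim\mathcal Z-\dim(\mathcal Z\cap\mathcal W^\perp).\tag{8}$$
This rank is a lower bound for the local codimension.

Let $X\in\mathcal Z\cap\mathcal W^\perp$. Each $D_lX$ is skew-symmetric, that is,
$$X_{ij}d_i+X_{ji}d_j=0\qquad\text{for all }i,j.$$
Therefore $X$ is block diagonal along the classes and has zero diagonal. On a class $\mathcal C$ with $d_i=a_i\theta$, the matrix $\operatorname{diag}(a)X_{\mathcal C\mathcal C}$ is skew-symmetric. For a singleton class $\{j\}$ we have $Xe_j=0$, and so $XAe_j=AXe_j=0$.

Let $h$ be the number of singleton classes. Any class with $|\mathcal C|\ge2$ satisfies $M\ge h+|\mathcal C|+2(p-h-1)$. Since $2p\ge M+1$, this gives $h\ge|\mathcal C|-1$. Choose a set $\mathcal Q$ of $|\mathcal C|-1$ singletons.

The skew-symmetric matrix $\operatorname{diag}(a)X_{\mathcal C\mathcal C}$ vanishes on the column space of $A_{\mathcal C\mathcal Q}$. With $q$ as in Lemma 2, it lies in a space of dimension $\binom q2\le(L-1)(|\mathcal C|-1)$. Summing over the classes,
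$$\dim(\mathcal Z\cap\mathcal W^\perp)\le(L-1)(M-p).$$
Hence (8) exceeds $LM-(L-1)(M-p)=P$. ∎

## Appendix C. Attainment of the Lower Bound

Put $k=\lceil M/L\rceil$, $m=L-1$ and $u=M-km\le k$. Appendix A covers $k=1$ and $u\le0$, so assume that $k\ge2$ and $u\ge1$.

Call a solution $(G,d)$ of $T^k=0$ *transversal* if no nonzero $X$ commuting with $T$ has $\operatorname{diag}(XG_l)=0$ for all $l$. This says that $d\mapsto T$ is transversal to the conjugacy class of $T$. By the implicit function theorem, every nearby tuple then has a solution too.

**Step 1: complex solutions.** Let $\Delta=\operatorname{diag}(1,\dots,k)$, and let $f\in\mathbb R^k$ have entries $i^k/\prod_{j\ne i}(i-j)$. By partial fractions, $N=\Delta-\mathbf 1f^{\mathsf T}$ has characteristic polynomial $z^k$. The vector $\mathbf 1$ is cyclic for $N$, since it generates the same Krylov spaces under $N$ and $\Delta$.

Every complex matrix is similar to a symmetric one, so choose a complex symmetric $B$ similar to the nilpotent Jordan block of size $u$. With $m$ repeated blocks, put
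$$T_0=\operatorname{diag}(B,\Delta,\dots,\Delta),\qquad T_1=\operatorname{diag}(B,N,\dots,N)=T_0-\sum_{l\le m}g_lf_l^{\mathsf T}.$$
Here $g_l$ and $f_l$ are the copies of $\mathbf 1$ and $f$ in the $l$-th repeated block.

For a generic $O=[o_1,\dots,o_M]$ in the irreducible variety $SO_M(\mathbb C)$, set
$$G_l=O^{\mathsf T}g_lg_l^{\mathsf T}O\ \ (l\le m),\qquad G_L=I-O^{\mathsf T}T_0O,\qquad d_i=\Big(\frac{o_i^{\mathsf T}f_1}{o_i^{\mathsf T}g_1},\dots,\frac{o_i^{\mathsf T}f_m}{o_i^{\mathsf T}g_m},1\Big)^{\mathsf T}.$$
Then $T=O^{\mathsf T}T_1O$, so $T^k=0$. The entries of $f$ alternate in sign, so $f_1$ and $g_1$ are independent. The $d_i$ are therefore pairwise independent for generic $O$.

**Step 2: transversality.** Let $\mathcal X$ consist of the matrices that commute with $T_1$ and vanish on the $m$ repeated summands. Its dimension is $\dim\ker T_1^u=Lu\le M$.

Suppose that $O^{\mathsf T}XO$ violates transversality. The conditions for $l\le m$ give $Xg_l=0$, so $X\in\mathcal X$ by cyclicity. The condition for $l=L$ places the nonzero matrix $X(I-T_0)=X(I-T_1)\in\mathcal X$ in the kernel of
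$$\delta_O:\mathcal X\to\mathbb C^M,\qquad Y\mapsto\operatorname{diag}(O^{\mathsf T}YO).$$
It suffices to show that $\delta_O$ is injective for some $O$, and hence for generic $O$.

Each element of $\mathcal X$ has the form $\begin{pmatrix}\pi(B)&0\\ *&0\end{pmatrix}$ for a polynomial $\pi$. Thus no nonzero element is skew-symmetric. Also, $\mathcal X$ contains $\operatorname{diag}(I_u,0)$, which has nonzero trace.

Suppose that $\delta_O$ is never injective. At any $O$ of maximal rank, take $0\ne Y\in\ker\delta_O$. Then $o_i^{\mathsf T}(Y+Y^{\mathsf T})o_j\ne0$ for some $i\ne j$. At a point of maximal rank, every derivative of $\delta_O$ maps its kernel into its image. Rotating columns $i$ and $j$ therefore gives $e_i-e_j\in\operatorname{im}\delta_O$.

The maximal-rank locus is irreducible, so one pair $(i,j)$ works on all of it. This locus is invariant under column permutations, with a sign change if needed, so every pair works. Together with the element of nonzero trace, this makes $\delta_O$ onto. A surjection with nonzero kernel contradicts $\dim\mathcal X\le M$.

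We thus have a transversal complex solution with pairwise independent $d_i$. In particular, the constructible set of complex tuples admitting a complex solution has nonempty interior, so it contains all generic tuples.

**Step 3: real positive definite solutions.** Let $T_*$ be the Jordan form of $T_1$, which is real. Consider the triples $(G,d,S)$ with pairwise independent $d_i$, invertible $S$, and $T=ST_*S^{-1}$. For such $d$ the map $G\mapsto A$ is onto, because $A_{ij}$ and $A_{ji}$ are independent linear functions of $((G_l)_{ij})_l$ for $i\ne j$.

The triples therefore form an affine bundle over a Zariski open set of pairs $(d,S)$. This is a smooth irreducible variety defined over $\mathbb R$. Transversality is a nonempty Zariski open condition on it, so it holds on a dense set of its real points.

Some real point has $G_1$ positive definite. To see this, take any real point with $d_i=(1,i,0,\dots,0)^{\mathsf T}$. Add $tI$ to $G_1$ and subtract $t\operatorname{diag}(1,1/2,\dots,1/M)$ from $G_2$. This preserves $A$, and $t$ may be arbitrarily large.

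Hence there is a real transversal solution with $G_1$ positive definite, and $\tau\le k$ near its tuple. The invertible substitution $G_l\mapsto G_l+t'G_1$, $l\ge2$, preserves $\tau$ and makes this tuple positive definite for large $t'$. Removing the exceptional hypersurface of Appendix B completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 3

Some vector has the same minimal polynomial as $A$. The hypothesis thus implies that $A$ is invertible and has minimal polynomial of degree at most $k$. In particular, we need only consider $C$ with $\bigcap_l\ker C_l=\{0\}$.

Fix such a $C$ and let $\mathcal W=\{\sum_lG_lC_l:G\in\mathbb S^L\}$. We show that a conjugate of $\mathcal W$ satisfies the hypothesis of Lemma 1(b). The counting principle then forces $(M^2/k-M)/2\le P$, which is the theorem.

Define the vector-valued bilinear form $\beta(x,y)=(x^{\mathsf T}C_ly)_{l\le L}$. Call a subspace $\mathcal F$ *nondegenerate* if no nonzero $y\in\mathcal F$ has $\beta(\mathcal F,y)=0$. Both $\{0\}$ and $\mathbb R^M$ are nondegenerate.

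**Lemma 3.** *Each proper nondegenerate subspace lies in a nondegenerate subspace whose dimension is larger by one or two.*

*Proof.* Put $\mathcal F'=\{y:\beta(\mathcal F,y)=0\}$, so that $\mathcal F\cap\mathcal F'=\{0\}$. Suppose that no extension by one dimension works. For each $e\notin\mathcal F$, there is then a nonzero $y\in\mathcal F+\mathbb Re$ with $\beta(\mathcal F+\mathbb Re,y)=0$. This $y$ lies in $\mathcal F'$, so $\mathbb R^M=\mathcal F\oplus\mathcal F'$.

If $e\in\mathcal F'$, then $y$ is a multiple of $e$, so $\beta(e,e)=0$. Thus $\beta$ is alternating on $\mathcal F'$.

Take $0\ne y\in\mathcal F'$ and $x$ with $\beta(x,y)\ne0$. After removing its $\mathcal F$-component, we may assume $x\in\mathcal F'$. Put $\mathcal E=\mathcal F+\operatorname{span}(x,y)$. Any $z\in\mathcal E$ with $\beta(\mathcal E,z)=0$ lies in $\mathcal F'$, so $z=ax+by$. The identities $\beta(x,z)=b\beta(x,y)$ and $\beta(y,z)=-a\beta(x,y)$ give $z=0$. ∎

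By Lemma 3, there is a complete flag $\mathcal F_0\subset\dots\subset\mathcal F_M$ in which at least one of any two consecutive spaces is nondegenerate.

Suppose that $X\in\mathcal W^\perp$ and $X\mathcal F_{j+1}\subset\mathcal F_j$ for all $j$. Each $C_lX$ is skew-symmetric, so $\beta(x,Xy)=-\beta(y,Xx)$. Assume inductively that $X\mathcal F_j=0$, and write $\mathcal F_{j+1}=\mathcal F_j+\mathbb Re$. Then $\beta(\mathcal F_j,Xe)=0$ and $\beta(e,Xe)=0$. Since $Xe\in\mathcal F_j$, nondegeneracy of either space gives $Xe=0$. Hence $X=0$.

Choose a basis whose last $j$ vectors span $\mathcal F_j$ for each $j$. In this basis, $\mathcal W^\perp$ contains no nonzero strictly lower triangular matrix. By duality, $\mathcal W$ projects onto the entries with $i<j$. ∎

## Appendix E. Proof of Theorem 4

**Genericity.** Let $X_0$ hold the inputs, let $X_l=\sigma(W_lX_{l-1})$ for $1\le l<L$, and let the output be $W_LX_{L-1}$. If $Z_l$ holds the derivatives of the outputs with respect to the pre-activations of layer $l$, then, as in [2],
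$$G_l=(Z_l^{\mathsf T}Z_l)*(X_{l-1}^{\mathsf T}X_{l-1}).$$
The map from inputs and parameters to $G$ is analytic. It suffices to show that its image has nonempty interior. Every nonzero polynomial then pulls back to a nonzero analytic function, whose zero set has measure zero.

Choose $a\ne0$ with $\sigma(a)\sigma'(a)\ne0$. Set the first input coordinate to $1$ for every sample, and the coordinates after the first $M+1$ to zero. Take
$$W_l=\operatorname{diag}(a_l,W_l',0)\quad(l<L),\qquad W_L=e_1^{\mathsf T},$$
where $a_1=a$, $a_l=a/\sigma(a)$ for $l>1$, $W_l'$ is $M\times M$, and the zero block is rectangular padding. Only the first row of $Z_l$ is nonzero, and it equals $z_l\mathbf 1^{\mathsf T}$ for a constant $z_l\ne0$.

Let $Y_l$ consist of rows $2,\dots,M+1$ of $X_l$. Then
$$G_l=z_l^2\big(Y_{l-1}^{\mathsf T}Y_{l-1}+\alpha_l\mathbf 1\mathbf 1^{\mathsf T}\big)$$
with constants $\alpha_l$. By solving successively for the $W_l'$, we can make $Y_0,\dots,Y_{L-1}$ any invertible matrices with entries in an open interval inside the range of $\sigma$. The map $Y\mapsto Y^{\mathsf T}Y$ is a submersion at invertible $Y$. The image therefore has nonempty interior.

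**Nonlinear rate.** Choose coefficients with $T^k=0$ at $w^0$. On the unit ball about $w^0$, the Jacobians are bounded and Lipschitz, independently of the labels.

Suppose that the iterates $w^0,\dots,w^t$ lie within distance $\rho\le1$ of $w^0$. Then $r_{s+1}=(T+E_s)r_s$ for $s<t$, with $\|E_s\|=O(\rho)$. Since $T^k=0$, there is a constant $K\ge1$ such that, for all residuals up to time $t$,
$$\|r_{jk}\|\le(K\rho)^j\|r_0\|,\qquad \|r_{jk+i}\|\le K\|r_{jk}\|\ \ (0\le i<k),\qquad \|w^{s+1}-w^s\|\le K\|r_s\|.$$
Set $\rho=2kK^2\|r_0\|$, and take $\|r_0\|$ small enough that $K\rho\le1/2$. The path length up to $w^{t+1}$ is then at most $2kK^2\|r_0\|=\rho$. By induction, all iterates stay within distance $\rho$ of $w^0$, and the claim holds with $C=2kK^3$. ∎
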